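\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{cond}[thm]{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Large-Sample Properties of Non-Stationary Source Separation up to the Critical Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
NSS-JD separates non-stationary sources by jointly diagonalizing block-wise covariance matrices. Bachoc, Muehlmann, Nordhausen and Virta proved its limiting normality for a fixed number of Gaussian, finitely dependent sources and a fixed block length. We let the number of sources $p$ and the block length $s$ vary with the sample size $T$, and we allow non-Gaussian linear processes with an infinite range of dependence. If $p^2\le c_0sT$, the estimator is consistent in operator norm, and its linear functionals are asymptotically normal at the rate $T^{1/2}$ around an exact unmixing matrix, with an explicit error bound. If $p^2\ge C_0sT$, it is inconsistent in every model of the class. Limiting normality therefore holds, up to a constant factor, in the whole range of dimensions in which the method works. For fixed $p$ and $s$ we also cover skewed and heavy-tailed sources, and show that the signs of explicit fourth-order quantities decide between limiting normality and inconsistency.
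\end{abstract}

\section{Introduction}\label{sec:intro}

In blind source separation one records a $p$-variate signal
\begin{equation}\label{eq:model}
X_t=AZ_t,\qquad t\in\{1,\ldots,T\},
\end{equation}
where the \textit{mixing matrix} $A$ is invertible and unknown, and the components of $Z_t$ are independent unobserved sources. The aim is to estimate the \textit{unmixing matrix} $A^{-1}$, whose rows are determined only up to order, sign and scale. Non-stationary source separation (NSS) does this by exploiting changes in the variances of the sources \cite{CC,PC}. One of its standard methods, NSS-JD, cuts the series into $K$ blocks of length $s$, whitens it, and jointly diagonalizes the $K$ block covariance matrices.

The large-sample theory of NSS-JD is due to Bachoc, Muehlmann, Nordhausen and Virta \cite{BMNV}. Their main result (Theorem~7 of the arXiv version) gives limiting normality as $K\to\infty$, with $p$ and $s$ fixed, for Gaussian sources with a finite range of dependence. They name heavier tails and exponentially decaying dependence as directions for further work.

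Results for growing $p$ have been obtained for related problems. For independent Gaussian observations from $K$ environments, Bi et al.\ \cite{Bi} determine the minimax estimation rate. Their upper bound concerns a different, sample-splitting estimator and requires blocks of length at least of order $p$. Their analysis of joint diagonalization is a first-order calculation in fixed dimension. Rates for an eigenanalysis method for spatial data are given in \cite{ZHY}. For i.i.d.\ non-Gaussian data, sample sizes of order $p^2$, up to logarithms, suffice for fourth-moment criteria \cite{Zhai,HZ}. Auddy and Yuan \cite{AY} show that the maximizer of the sample kurtosis is inconsistent when $T\ll p^2$, and prove normal approximations for a modified FastICA estimator in the regime $T\gtrsim p^2$. We know of no limiting distribution for NSS-JD in growing dimension.

We show that the critical dimension for NSS-JD is
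\[
p\asymp\sqrt{sT}=s\sqrt K .
\]
Below it, we prove a Berry--Esseen type bound for every linear functional of the estimate. Above it, the estimate is inconsistent. The critical dimension is of order $\sqrt T$ for bounded blocks and can reach $T/\sqrt{\log T}$ for long ones. The individual block covariance matrices may be singular. The sources are linear processes with symmetric light-tailed innovations, and their dependence is restricted only through an operator norm. The main theorem of \cite{BMNV} is a special case. A separate result for fixed $p$ and $s$ covers exponentially mixing sources with moments of some order above eight. It also shows that NSS-JD can be inconsistent for non-Gaussian sources with distinct variance functions.

A Taylor expansion is not enough for the main result. Its second-order terms have size $p/T$, which is not negligible at the scale $T^{-1/2}$ once $p$ reaches $\sqrt T$. We show instead that the remainder is a Lipschitz function of the data with a small constant, so that it concentrates around its mean, and that this mean only rescales the sources. This scheme was introduced by Koltchinskii and Lounici \cite{KL} for principal components, where spectral perturbation theory is available. For a joint diagonalizer we replace that theory by a constrained fixed-point problem. Concentration and sign symmetry show that the constraint is inactive, and a further argument shows that the fixed point is the global maximizer.

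Section~\ref{sec:nss} describes the model and the estimator. Section~\ref{sec:main} contains the assumptions and the results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} lists what remains open. The limiting covariance matrix is described in Appendix~\ref{app:cov}, and the proofs are in Appendices~\ref{app:setting}--\ref{app:fixed}.

\section{Non-stationary source separation}\label{sec:nss}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The $p\times p$ orthogonal matrices and signed permutation matrices form the sets $\mathcal O_p$ and $\mathcal G_p$.

\subsection{NSS model}

Let \eqref{eq:model} hold with $T=Ks$ and $p,s\ge2$. All of $p$, $s$, $A$ and the law of the sources may depend on $T$. For a vector or matrix $x$ with $T$ rows, $x_{[i]}$ denotes the $s$ rows in the $i$th block.

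Let $y_k\in\R^T$ be the path of the $k$th source after the sample mean of each block has been subtracted from that block. Put $Y=(y_1,\ldots,y_p)\in\R^{T\times p}$. The block covariance matrices of the sources and their average are
\[
\hat C_i=\frac1sY_{[i]}'Y_{[i]},\qquad \hat S=\frac1K\sum_{i=1}^K\hat C_i=\frac1TY'Y .
\]
As in \cite{BMNV}, the scales of the sources are fixed by $\E|y_k|^2=T$. Under our assumptions this gives $\E\hat S=I$.

\subsection{NSS-JD estimate of the unmixing matrix}

The observed counterparts of these matrices are $\hat C_{X,i}=A\hat C_iA'$ and $\hat S_X=A\hat SA'$. An NSS-JD estimate is $\hat W=\hat U\hat S_X^{-1/2}$, where
\begin{equation}\label{eq:jd}
\hat U\in\mathop{\mathrm{argmax}}_{U\in\mathcal O_p}\sum_{i=1}^K\big\|\mathrm{diag}\big(U\hat S_X^{-1/2}\hat C_{X,i}\hat S_X^{-1/2}U'\big)\big\|_F^2 .
\end{equation}
This is exactly the estimator of \cite{BMNV}. The results hold for any measurable choice of the maximizer. If $\hat S_X$ is singular, we say that the estimate does not exist and set $\hat W=0$. To fix the order and the signs, let $\hat G$ minimize $\|G\hat WA-I\|_F$ over $G\in\mathcal G_p$.

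\section{Large-sample properties of NSS-JD}\label{sec:main}

\subsection{Assumptions}

\begin{cond}\label{c:lin}
For each $k$ we have $y_k=\Gamma_k\zeta_k$, where $\zeta_k=(\zeta_{kn})_n$ is a finite or infinite sequence of innovations and $\Gamma_k$ is a deterministic matrix with $\|\Gamma_k\|\le\sigma$.
\end{cond}

For a Gaussian source this says that the mean is constant within blocks and that $\|\mathrm{Cov}(y_k)\|\le\sigma^2$. Uniformly summable covariances are sufficient. Since only the centered path is constrained, long memory is also allowed when $s$ is bounded; see Section~\ref{sec:ex}.

\begin{cond}\label{c:inn}
We have $\zeta_{kn}=u_{kn}(\xi_{kn})$, where the $\xi_{kn}$ are independent standard normal variables and each $u_{kn}$ is an odd $C^2$ function whose first two derivatives are bounded by $1$ in absolute value.
\end{cond}

These are the symmetric laws generated by odd functions in a class introduced by Chatterjee \cite{Ch}. Gaussian and uniform innovations are included, because scale factors can be moved into $\Gamma_k$.

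For $j\ne k$ define
\begin{gather*}
\alpha_j=\frac1K\sum_{i=1}^K\E[\hat C_i]_{jj}^2,\qquad
\beta_{jk}=\frac1K\sum_{i=1}^K\E\big([\hat C_i]_{jj}[\hat C_i]_{kk}+2[\hat C_i]_{jk}^2\big),\\
h_{jk}=\alpha_j+\alpha_k-2\beta_{jk}.
\end{gather*}

\begin{cond}\label{c:sep}
For all $j\neq k$ we have $h_{jk}\ge\delta>0$.
\end{cond}

To interpret this, let $c_{ij}=\E[\hat C_i]_{jj}$ and let $\Sigma_{ij}$ be the covariance matrix of the $i$th block of $y_j$. Let $\chi_{ij}$ be the average of the cumulants $\mathrm{cum}(Y_{tj},Y_{tj},Y_{t'j},Y_{t'j})$ over $t,t'$ in that block. Writing fourth moments in terms of cumulants gives
\begin{equation}\label{eq:h}
h_{jk}=\frac1K\sum_{i=1}^K\Big\{(c_{ij}-c_{ik})^2+\frac2{s^2}\|\Sigma_{ij}-\Sigma_{ik}\|_F^2+\chi_{ij}+\chi_{ik}\Big\}.
\end{equation}
For Gaussian sources the cumulants vanish, and $4h_{jk}$ is the Hessian coefficient $H_{j,k}$ of \cite{BMNV}. That paper requires a positive fraction of the blocks to separate all $p$ variances simultaneously. Here different pairs may be separated in different blocks, or only through their autocovariances. Pairwise sign conditions of this kind are familiar from the stability analysis of independent component analysis \cite{Ca}.

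The assumptions of \cite{BMNV} imply Conditions~\ref{c:lin}--\ref{c:sep} for large $K$. Indeed, a banded covariance matrix with bounded entries has bounded norm, so one can take $\Gamma_k=\mathrm{Cov}(y_k)^{1/2}$, and the first term of \eqref{eq:h} gives Condition~\ref{c:sep}.

\subsection{Consistency and limiting normality}

Except in Theorem~\ref{t:fixed} and its proof, $c,C,c_0,C_0$ denote positive constants that depend only on $\sigma$ and $\delta$. The values of $c$ and $C$ may change between occurrences. Put
\[
\epsilon=\sqrt{\frac{p+\log T}{T}},\qquad \eta=\Big(1+\frac{\log T}{s}\Big)\epsilon .
\]

\begin{thm}\label{t:cons}
Assume Conditions~\ref{c:lin}--\ref{c:sep} and $p^2\le c_0sT$. With probability at least $1-C/T$, the NSS-JD estimate exists, is unique up to the order and signs of its rows, and satisfies
\[
\|\hat G\hat WA-I\|\le C\epsilon .
\]
Moreover, $\epsilon\le\eta\to0$ along any sequence of such models with $T\to\infty$ and $\sigma,\delta$ fixed.
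\end{thm}

The leading term of the error is the centered random matrix $L$ with $L_{jj}=(1-\hat S_{jj})/2$ and
\begin{equation}\label{eq:L}
L_{jk}=\frac1{Kh_{jk}}\sum_{i=1}^K\big([\hat C_i]_{jj}-[\hat C_i]_{kk}-\alpha_j+\beta_{jk}\big)[\hat C_i]_{jk},\qquad j\ne k .
\end{equation}
The next theorem is our main result.

\begin{thm}\label{t:clt}
Assume Conditions~\ref{c:lin}--\ref{c:sep} and $p^2\le c_0sT$. There is a deterministic diagonal matrix $D$ with $\|D-I\|\le C\epsilon^2$ such that the following hold for every $B\in\R^{p\times p}$ with $\|B\|_F=1$.
\begin{enumerate}
\item[(i)] For all $t>0$,
\[
\PP\big(\sqrt T\,|\langle B,\hat G\hat WA-D-L\rangle|>C\eta t\big)\le2e^{-t^2}+C/T .
\]
\item[(ii)] The variance $v_B^2=T\,\Var\langle B,L\rangle$ is at most $C$. If $v_B>0$, then
\[
\sup_{x\in\R}\Big|\PP\Big(\frac{\sqrt T}{v_B}\langle B,\hat G\hat WA-D\rangle\le x\Big)-\Phi(x)\Big|\le\frac{C\eta\sqrt{\log(e+1/\eta)}}{v_B^2},
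\]
where $\Phi$ is the standard normal distribution function.
\end{enumerate}
\end{thm}

Thus $\hat G\hat W$ is approximately normal around $DA^{-1}$, which is itself an exact unmixing matrix. The off-diagonal entries of $\hat G\hat WA$ measure the contamination between the estimated sources, and $D$ does not affect them. It can also be replaced by $I$ in each diagonal entry when $p^2=o(T)$.

No lower bound on the variance is needed in the following form of the result. Let $d_w$ be any metric for weak convergence.

\begin{cor}\label{cor}
Consider models as in Theorem~\ref{t:clt}, with $T\to\infty$ and $\sigma,\delta$ fixed. Fix $m$, and let $B_1,\ldots,B_m$ be matrices, possibly depending on $T$, with bounded Frobenius norms. Let $Q_T$ be the law of $(\sqrt T\langle B_a,\hat G\hat WA-D\rangle)_{a\le m}$ and let $\Sigma_T$ be the covariance matrix of $(\sqrt T\langle B_a,L\rangle)_{a\le m}$. Then $\Sigma_T$ is bounded and $d_w(Q_T,\mathcal N(0,\Sigma_T))\to0$.

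In particular, for fixed $p$ and $A$ and any sequence of block lengths,
\begin{equation}\label{eq:fixedclt}
d_w\Big(\mathrm{Law}\big(\sqrt T(\hat G\hat W-A^{-1})\big),\ \mathcal N\big(0,\mathrm{Cov}(\sqrt TLA^{-1})\big)\Big)\to0 .
\end{equation}
\end{cor}

With $s$ fixed and Gaussian, finitely dependent sources, \eqref{eq:fixedclt} is the limit theorem of \cite{BMNV}.

\subsection{Sharpness of the conditions}

The restriction on the dimension cannot be relaxed by more than a constant factor, even if the rows of the estimate are not required to have the right scale.

\begin{thm}\label{t:lower}
Assume Conditions~\ref{c:lin} and~\ref{c:inn} and $p^2\ge C_0sT$. With probability at least $1-C/T$, either the NSS-JD estimate does not exist, or
\[
\min_{G\in\mathcal G_p}\sum_{j\ne k}[G\hat WA]_{jk}^2\ge cp .
\]
Here the constants depend only on $\sigma$.
\end{thm}

In particular, the minimum distance index $(p-1)^{-1/2}\|\hat G\hat WA-I\|_F$ used in \cite{BMNV} stays away from zero.

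The sign in Condition~\ref{c:sep} is also essential. We show this in fixed dimension, where Conditions~\ref{c:lin} and~\ref{c:inn} can be replaced by moment and mixing assumptions.

\begin{thm}\label{t:fixed}
Fix $p$, $s$ and $A$, and let $K\to\infty$. Assume that $y_1,\ldots,y_p$ are independent with mean zero. Assume also, uniformly in $K$, that their entries have bounded moments of some order $q>8$ and that the strong mixing coefficients of $(Y_{[i]})_{i\le K}$ decay exponentially.
\begin{enumerate}
\item[(i)] If $\liminf\min_{j\ne k}h_{jk}>0$, then \eqref{eq:fixedclt} holds, with a bounded covariance matrix.
\item[(ii)] If $\limsup\min_{j\ne k}h_{jk}<0$, then $\PP(\|\hat G\hat WA-I\|_F\ge c)\to1$ for some $c>0$.
\end{enumerate}
\end{thm}

\section{Examples}\label{sec:ex}

\paragraph{Many sources.} Let $K$ be even. By the Gilbert--Varshamov bound, $\{\pm1\}^{K/2}$ contains at least $e^{K/16}$ vectors that differ pairwise in at least a quarter of their coordinates. If $K\ge16\log p$, give source $j$ its own such vector $x_j$ and put $(c_{ij})_{i\le K}=1+(x_j,-x_j)/2$. Let the source consist of independent centered Gaussian variables, with variance $c_{ij}s/(s-1)$ in block $i$. Conditions~\ref{c:lin}--\ref{c:sep} hold with $\sigma^2=3$ and $\delta=1/4$. The transition from limiting normality to inconsistency occurs at $p\asymp T/\sqrt K$. For $K$ close to $16\log T$, this is $p\asymp T/\sqrt{\log T}$.

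\paragraph{Long memory.} The norm of a centered block is at most $s$ times the norm of its vector of increments. For bounded $s$, Condition~\ref{c:lin} therefore holds for Gaussian sources whose increments are centered and have a covariance matrix of bounded norm. This includes random walks and stationary sources with spectral density bounded by $C|\omega|^{-2}$. Each block may further be multiplied by its own bounded deterministic factor.

\paragraph{Failure for non-Gaussian sources.} Let $p=2$, let $K$ be even, and put $c_{ij}=1+(-1)^{i+j}a$. Let source $j$ consist of independent centered uniform variables, with variance $c_{ij}s/(s-1)$ in block $i$. The uniform law has excess kurtosis $-6/5$, and \eqref{eq:h} becomes
\[
h_{12}=4a^2\,\frac{s+1}{s-1}-\frac{12(1+a^2)}{5s}.
\]
This is negative when $0<a^2\le1/(5s)$, so NSS-JD is inconsistent by Theorem~\ref{t:fixed}(ii). All assumptions of \cite{BMNV} other than Gaussianity are satisfied. The remark at the end of their Section~3, that the method remains valid for non-Gaussian data, thus needs a condition such as Condition~\ref{c:sep}.

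\section{Conclusion}\label{sec:concl}

Limiting normality of NSS-JD persists up to the order of dimension at which consistency is lost. This gives a rule for the block length: with $p$ well-separated sources and $T$ observations, $s$ must be at least of order $p^2/T$, and that order suffices.

Several questions remain. We have not determined the best constants $c_0$ and $C_0$, nor the behavior when $\min h_{jk}\to0$. In growing dimension our proof uses the symmetry and the light tails of the innovations. Finally, as in \cite{BMNV}, the results concern the global maximizer in \eqref{eq:jd}, and they do not guarantee that Jacobi rotations find it.

\appendix

\section{Limiting covariance matrix of NSS-JD}\label{app:cov}

Under Conditions~\ref{c:lin} and~\ref{c:inn}, the law of $Y$ is unchanged when a column changes sign. For $j\ne k$, the entry $L_{jk}$ depends only on $y_j$ and $y_k$ and is odd in each. The entry $L_{jj}$ is an even function of $y_j$. Hence distinct entries of $L$ are uncorrelated, except for the pairs $L_{jk}$ and $L_{kj}=-L_{jk}-\hat S_{jk}$.

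Suppose that the observations are independent and Gaussian, with variances constant within blocks, and put $\nu=(s+1)/(s-1)$. Then $\alpha_j=\nu K^{-1}\sum_ic_{ij}^2$ and $\beta_{jk}=\nu K^{-1}\sum_ic_{ij}c_{ik}$. Within a block, the sample correlation has second moment $1/(s-1)$ and is independent of the two sample variances, which are scaled $\chi^2_{s-1}$ variables. This gives
\[
T\Var L_{jk}=\frac{s}{(s-1)Kh_{jk}^2}\sum_{i=1}^Kc_{ij}c_{ik}\Big\{[\nu(c_{ij}-c_{ik})-\alpha_j+\beta_{jk}]^2+\frac{2\nu(c_{ij}^2+c_{ik}^2)}{s-1}\Big\}.
\]
In the first example of Section~\ref{sec:ex} this is at least $\nu/(4h_{jk})\ge1/4$. The bound of Theorem~\ref{t:clt}(ii) then tends to zero uniformly over the off-diagonal entries.

\section{Setting and notation}\label{app:setting}

This appendix rewrites the estimator and collects the probabilistic tools. Theorems~\ref{t:cons}, \ref{t:clt}, \ref{t:lower} and~\ref{t:fixed} are then proved in Appendices~\ref{app:cons}, \ref{app:clt}, \ref{app:lower} and~\ref{app:fixed}, respectively.

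Put $d=p+\log T$, $\ell=1+(\log T)/s$ and $\tau=(d^2/(sT))^{1/4}$. Then $\eta=\ell\epsilon$ and
\begin{equation}\label{eq:scales}
\epsilon=\tau K^{-1/4},\qquad \eta\le\tau(K^{-1/4}+T^{-1/4}\log T)\le C\tau,\qquad \epsilon^2d/s=\tau^4 .
\end{equation}
We may suppose that $T$ exceeds a large constant, since otherwise the probability bounds are trivial for large $C$, with $D=I$. In Theorems~\ref{t:cons} and~\ref{t:clt}, we can then make $\tau$ as small as needed by the choice of $c_0$.

\subsection*{The criterion}

For $x\in\R^T$ let
\[
m_i(x)=\frac{|x_{[i]}|}{\sqrt s},\qquad \|x\|_q=\Big(\frac1K\sum_{i=1}^Km_i(x)^q\Big)^{1/q},\qquad\|x\|_\infty=\max_im_i(x).
\]
These norms increase with $q$. We have $\|x\|_2=T^{-1/2}|x|$, $\|x\|_4\le(sT)^{-1/4}|x|$ and $\|x\|_8\le T^{-1/8}|x|$. Define $\psi(x)\in\R^T$ by $\psi(x)_{[i]}=m_i(x)^2x_{[i]}$, and apply $\psi$ to matrices column by column. Differentiating on each block shows that
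\begin{equation}\label{eq:psilip}
|\psi(v)-\psi(w)|\le3\max(\|v\|_\infty,\|w\|_\infty)^2\,|v-w| .
\end{equation}
Let $\cQ$ be the symmetric four-linear form with $\cQ(x,x,x,x)=\|x\|_4^4$. It is the symmetrization of $(sT)^{-1}\sum_i(x_{[i]}'z_{[i]})(v_{[i]}'w_{[i]})$. By H\"older's inequality, if $\sum_a1/q_a=1$, then
\begin{equation}\label{eq:holder}
|\cQ(x_1,x_2,x_3,x_4)|\le\frac1K\sum_i\prod_{a=1}^4m_i(x_a)\le\prod_{a=1}^4\|x_a\|_{q_a}.
\end{equation}
Also $z'\psi(v)/T=\cQ(z,v,v,v)$, so that
\begin{equation}\label{eq:diff}
\frac{z'(\psi(v)-\psi(w))}T=\cQ(z,v-w,v,v)+\cQ(z,v-w,v,w)+\cQ(z,v-w,w,w).
\end{equation}

For a $T\times p$ matrix $V$ with columns $v_j$, put
\[
S(V)=V'V/T,\qquad M(V)=V'\psi(V)/T .
\]
The matrices $U\hat S_X^{-1/2}$, $U\in\mathcal O_p$, are exactly those $W$ with $W\hat S_XW'=I$. Therefore \eqref{eq:jd} is the problem
\begin{equation}\label{eq:prob}
\text{maximize }\sum_{j=1}^p\|v_j\|_4^4\quad\text{over }V=Y(WA)'\text{ with }S(V)=I .
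\end{equation}
If $V$ is feasible, the feasible set is $\{VU:U\in\mathcal O_p\}$.

For a quartic form $r$ on $\R^p$, let $\|r\|_*=\sup_{|u|=1}|r(u)|$. By polarization, the associated symmetric four-linear form has norm at most $(4^4/4!)\|r\|_*$. Hence the derivatives of $r$ on the ball of radius $2$ are bounded by an absolute constant times $\|r\|_*$. It also follows that $\|r\|_*$ is at most twice the maximum of $|r|$ on a $(1/88)$-net of the sphere.

Let $f(w)=\|Yw\|_4^4$ and $f_0=\E f$. Since the sources are independent and centered,
\begin{equation}\label{eq:f0}
f_0(w)=\sum_k\alpha_kw_k^4+\sum_{k\ne l}\beta_{kl}w_k^2w_l^2=|w|^2\sum_k\alpha_kw_k^2-\frac12\sum_{k\ne l}h_{kl}w_k^2w_l^2 ,
\end{equation}
where the sums are over ordered pairs. Put $\Lambda=\mathrm{diag}(\alpha_j)$, $\beta_{jj}=3\alpha_j$ and $\beta=(\beta_{jk})$. Then
\[
\nabla f_0(e_j)=4\Lambda e_j,\qquad\nabla^2f_0(e_j)=4\,\mathrm{diag}(\beta_{1j},\ldots,\beta_{pj}),\qquad \E M(Y)=\Lambda .
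\]

The next lemma is a quantitative form of the classical contrast argument; compare \cite{Co,Zhai}.

\begin{lem}\label{l:pop}
Under Condition~\ref{c:sep}, every $U\in\mathcal O_p$ satisfies
\[
\sum_jf_0(e_j)-\sum_jf_0(Ue_j)=\frac12\sum_j\sum_{k\ne l}h_{kl}U_{kj}^2U_{lj}^2\ge\frac\delta4\min_{G\in\mathcal G_p}\|U-G\|_F^2 .
\]
The equality does not require Condition~\ref{c:sep}.
\end{lem}

\begin{proof}
The equality follows from \eqref{eq:f0}. The middle expression is at least $(\delta/2)(p-\sum U_{kj}^4)$. The matrix $(U_{kj}^2)$ is doubly stochastic, and hence a convex combination of permutation matrices. Thus
\[
\sum_{k,j}U_{kj}^4\le\max_\pi\sum_jU_{\pi(j)j}^2\le\max_G\langle U,G\rangle=p-\tfrac12\min_G\|U-G\|_F^2 .\qedhere
\]
\end{proof}

\subsection*{The estimating equations}

The first-order conditions for \eqref{eq:prob} are $S(V)=I$ and $M(V)=M(V)'$. Equations of this form are standard for joint diagonalizers \cite{Mi}. For symmetric $S$ and arbitrary $M$, define the linear map $\mathcal A$ by
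\[
\mathcal A(S,M)_{jj}=-\frac{S_{jj}}2,\qquad \mathcal A(S,M)_{kj}=\frac{M_{kj}-M_{jk}-(\alpha_j-\beta_{jk})S_{kj}}{h_{jk}}\quad(k\ne j).
\]
Put $\cL(V)=\mathcal A(S(V)-I,M(V))$. Then $\cL(Y)=L'$ and $\cL(V)+\cL(V)'=I-S(V)$. So $\cL(V)=0$ if and only if the first-order conditions hold. With $\odot$ the entrywise product, substitution gives, for every $H\in\R^{p\times p}$,
\begin{equation}\label{eq:inverse}
\mathcal A(H+H',\ H'\Lambda+\beta\odot H)=-H .
\end{equation}

\subsection*{Concentration}

Conditions~\ref{c:lin} and~\ref{c:inn} are in force from here until the end of Appendix~\ref{app:lower}. Lipschitz constants refer to Euclidean and Frobenius norms.

The matrix $Y$ is a $\sigma$-Lipschitz image of a standard Gaussian vector. Gaussian concentration and the Gaussian $L^q$ Poincar\'e inequality \cite{Pi} therefore give
\begin{equation}\label{eq:conc}
\PP(|F-\E F|>t)\le2e^{-t^2/(2\sigma^2\lambda^2)},\qquad \|F-\E F\|_{L^q}\le C_q\sigma\big\|\,|\nabla F|\,\big\|_{L^q}.
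\end{equation}
The first bound is for real $\lambda$-Lipschitz functions $F$ of $Y$, and we use the second for polynomials. For infinite innovation sequences both follow by truncating the series, which converge in every $L^q$.

For a unit vector $u$ we have $\E Yu=0$ and $\mathrm{Cov}(Yu)\preceq\sigma^2I$. Hence $\E m_i(Yu)^2\le\sigma^2$, and by \eqref{eq:conc} each moment of $m_i(Yu)$ is bounded by a constant. In particular $\alpha_j$, $\beta_{jk}$ and $\|f_0\|_*$ are at most $C$. Under Condition~\ref{c:sep},
\begin{equation}\label{eq:Abound}
\|\mathcal A(S,M)\|_F\le C(\|S\|_F+\|M\|_F).
\end{equation}

Let $J$ range over the diagonal matrices with entries $\pm1$. Then $YJ$ has the same law as $Y$. Call a Borel set $\Omega\subset\R^{T\times p}$ \textit{invariant} if $\Omega J=\Omega$ for all $J$. Write $\PP_\Omega$ and $\E_\Omega$ for conditioning on $Y\in\Omega$.

\begin{lem}\label{l:conc}
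Let $\Omega$ be invariant with $\PP(Y\in\Omega)\ge1/2$, and let $F$ be $\lambda$-Lipschitz on $\Omega$.
\begin{enumerate}
\item[(i)] If $F$ is real, then $\PP_\Omega(|F-\E_\Omega F|>C\lambda t)\le2e^{-t^2}$ for all $t>0$.
\item[(ii)] If $F$ has values in $\R^{p\times p}$, then $\|F-\E_\Omega F\|\le C\lambda\sqrt d$ with $\PP_\Omega$-probability at least $1-T^{-2}$. If $F(YJ)=JF(Y)J$ for all $J$, then $\E_\Omega F$ is diagonal.
\item[(iii)] Suppose that $F$ has values in $\R^{T\times p}$, that $F(YJ)=F(Y)J$ for all $J$, and that its columns have norm at most $b$ on $\Omega$. Then $\|F\|\le C(b+\lambda\sqrt d)$ with $\PP_\Omega$-probability at least $1-T^{-2}$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), extend $F$ to a $\lambda$-Lipschitz function $\bar F$ on the whole space. Conditioning at most doubles the tail bound \eqref{eq:conc}. Integrating that bound gives $|\E_\Omega F-\E\bar F|\le C\lambda$, and (i) follows.

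For (ii), apply (i) with $t^2=Cd$ to $u'Fv$, where $u$ and $v$ run over a $(1/4)$-net of the sphere with at most $9^p$ points. Under the symmetry assumption, $\E_\Omega F=J(\E_\Omega F)J$ for all $J$, so this matrix is diagonal.

For (iii), changing the sign of one column shows that distinct columns of $F$ have expected inner product zero under $\PP_\Omega$. So $\E_\Omega|Fu|^2\le b^2$ for unit $u$. Apply (i) to $|Fu|$ on the same net.
\end{proof}

\begin{lem}\label{l:good}
Let $p\le T$. There is an invariant set $\Omega_0$ of probability at least $1-C/T$ on which, for all $i$ and $j$,
\begin{gather}
\|f-f_0\|_*\le C(\tau+\tau^4),\qquad\|Y\|\le C\sqrt T,\qquad\|S(Y)-I\|\le C\epsilon,\label{eq:g1}\\
\|Y_{[i]}\|^2\le C(s+d),\qquad\|y_j\|_\infty^2\le C\ell,\qquad\tfrac12\le\|y_j\|_2\le\|y_j\|_8\le C.\label{eq:g2}
\end{gather}
If $\tau\le1$, we can also require that $S$ and $M$ are $CT^{-1/2}$-Lipschitz on $\Omega_0$ and that, on $\Omega_0$,
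\begin{gather}
\sup_{|u|=1}\|Yu\|_4\le C,\qquad\|\psi(Y)\|\le C\sqrt T,\label{eq:g3}\\
\|M(Y)-\Lambda\|\le C\epsilon,\qquad\max_j\|\nabla^2f(e_j)-\nabla^2f_0(e_j)\|\le C\eta.\label{eq:g4}
\end{gather}
\end{lem}

\begin{proof}
Each inequality defines an invariant set. We impose them one after another, losing probability at most $C/T$ each time.

The first bound is obtained as in Milman's proof of Dvoretzky's theorem \cite{Pi}. For unit $u$, the function $\|Yu\|_4$ is $(sT)^{-1/4}$-Lipschitz. Its mean is therefore within $C(sT)^{-1/4}$ of its $L^4$ norm $f_0(u)^{1/4}$. By \eqref{eq:conc}, $|\,\|Yu\|_4-f_0(u)^{1/4}|\le C\tau$ simultaneously on a $(1/88)$-net with at most $177^p$ points. Taking fourth powers gives the bound on $\|f-f_0\|_*$.

The same net argument for the $1$-Lipschitz functions $|Yu|$ and $|Y_{[i]}u|$ bounds $\|Y\|$ and $\|Y_{[i]}\|$. The functions $m_i(y_j)$, $\|y_j\|_2$ and $\|y_j\|_8$ have bounded means, and their Lipschitz constants are at most $s^{-1/2}$, $T^{-1/2}$ and $T^{-1/8}$. Also $\E\|y_j\|_2^2=1$. A union bound over at most $T^2$ indices gives \eqref{eq:g2}.

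We will use the following consequence of the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:means}
\E F^2\le C,\quad\PP(Y\notin\Omega)\le C/T\quad\Longrightarrow\quad|\E_\Omega F-\E F|\le CT^{-1/2}.
\end{equation}
Where $\|Y\|\le C\sqrt T$, the map $S$ is $CT^{-1/2}$-Lipschitz. Lemma~\ref{l:conc}(ii), together with \eqref{eq:means} for $u'S(Y)v$ and unit $u,v$, completes \eqref{eq:g1}.

Now let $\tau\le1$. The first bound in \eqref{eq:g3} follows from \eqref{eq:g1}. By \eqref{eq:psilip} and \eqref{eq:g2}, the map $\psi$ is $C\ell$-Lipschitz, and $|\psi(y_j)|=\sqrt T\|y_j\|_6^3\le C\sqrt T$. Lemma~\ref{l:conc}(iii) and \eqref{eq:scales} give $\|\psi(Y)\|\le C\sqrt T(1+\eta)\le C\sqrt T$.

Let $Y$ and $\tilde Y$ satisfy the bounds obtained so far, and let $\Delta=Y-\tilde Y$ have columns $\Delta_j$. Then
\begin{equation}\label{eq:P0}
M(Y)-M(\tilde Y)=\Delta'\psi(Y)/T+P_0,\qquad P_0=\tilde Y'(\psi(Y)-\psi(\tilde Y))/T .
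\end{equation}
Use \eqref{eq:diff} with $z=\tilde Yu$, and \eqref{eq:holder} with exponents $(4,2,8,8)$. This gives $|P_0e_j|\le CT^{-1/2}|\Delta_j|$. Both terms in \eqref{eq:P0} thus have Frobenius norm at most $CT^{-1/2}\|\Delta\|_F$.

Next, $u'\nabla^2f(e_j)v=12\,\cQ(Yu,Yv,y_j,y_j)$. Replace $Y$ by $\tilde Y$ in one argument at a time, and give the difference the exponent $2$ in \eqref{eq:holder}. For the first two arguments use the exponents $(2,4,8,8)$ and $(4,2,8,8)$. For the last two use $(4,4,2,\infty)$ and $(4,4,\infty,2)$. For unit $u,v$, this function is therefore $C\sqrt{\ell/T}$-Lipschitz.

Now apply Lemma~\ref{l:conc}(i) and \eqref{eq:means} to $u'M(Y)v$ and $u'\nabla^2f(e_j)v$, both of which have bounded second moments. A union bound over $j$ and over $u,v$ in a $(1/4)$-net gives \eqref{eq:g4}.
\end{proof}

\section{Consistency}\label{app:cons}

Assume Conditions~\ref{c:lin}--\ref{c:sep}. Let $R\ge1$ satisfy $R\tau\le1$, and put
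\[
\rho=R\epsilon\le1,\qquad\cK=\{E\in\R^{p\times p}:\|E\|\le\rho\}.
\]
Until $R$ is chosen in Lemma~\ref{l:fix}, the constants do not depend on it. For $Y\in\Omega_0$ and $E\in\cK$ define
\begin{align*}
\cR(Y,E)&=E+\cL(Y(I+E))-\cL(Y),\\
\kappa(Y,E)&=T^{-1/2}\|\psi(Y(I+E))-\psi(Y)\| .
\end{align*}
We write $E_j$ and $H_j$ for columns. By \eqref{eq:scales} and Lemma~\ref{l:good}, the columns of $V=Y(I+E)$ satisfy
\begin{equation}\label{eq:cols}
\|v_j-y_j\|_4\le C\rho,\qquad\|v_j-y_j\|_\infty\le C\rho\sqrt{1+d/s}\le CR\tau,\qquad\|v_j\|_\infty^2\le C\ell .
\end{equation}

\begin{lem}\label{l:rem}
For $Y,\tilde Y\in\Omega_0$ and $E,\tilde E\in\cK$, we have $\kappa(Y,E)\le CR\tau$, $|\cR(Y,E)_{jj}|\le C\rho^2$, and
\[
\|\cR(Y,E)-\cR(\tilde Y,\tilde E)\|_F\le C\big(\kappa(Y,E)+\ell\rho\big)\Big(\|E-\tilde E\|_F+\frac{\|Y-\tilde Y\|_F}{\sqrt T}\Big).
\]
\end{lem}

\begin{proof}
Let $V=Y(I+E)$, and let $N_i$ and $N_i^0$ be the diagonal matrices with entries $m_i(v_j)^2$ and $m_i(y_j)^2$, $j\le p$. For unit $u$, the $i$th block of $(\psi(V)-\psi(Y))u$ is $Y_{[i]}\{EN_iu+(N_i-N_i^0)u\}$. We have
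\begin{gather*}
\frac1K\sum_i|N_iu|^2=\sum_ju_j^2\|v_j\|_4^4\le C,\\
\frac1K\sum_i|(N_i-N_i^0)u|^2\le\sum_ju_j^2\|v_j-y_j\|_4^2(\|v_j\|_4+\|y_j\|_4)^2\le C\rho^2 .
\end{gather*}
Hence $\kappa(Y,E)^2\le C(s+d)K\rho^2/T\le CR^2\tau^2$. The second claim follows from \eqref{eq:g1} and the identity
\[
\cR(Y,E)_{jj}=-e_j'(S(Y)-I)E_j-\tfrac12E_j'S(Y)E_j .
\]

For the last claim put $\Delta=Y-\tilde Y$, $H=E-\tilde E$, $\tilde V=\tilde Y(I+\tilde E)$ and $n=\|H\|_F+T^{-1/2}\|\Delta\|_F$. Write $\simeq$ between two matrices whose difference has Frobenius norm at most $C(\kappa(Y,E)+\ell\rho)n$. By \eqref{eq:inverse} and \eqref{eq:Abound}, it suffices to prove
\begin{align}
S(V)-S(\tilde V)&\simeq S(Y)-S(\tilde Y)+H+H',\label{eq:dS}\\
M(V)-M(\tilde V)&\simeq M(Y)-M(\tilde Y)+H'\Lambda+\beta\odot H.\label{eq:dM}
\end{align}
The left side of \eqref{eq:dS} equals
\[
(I+E)'(S(Y)-S(\tilde Y))(I+E)+H'S(\tilde Y)(I+E)+(I+\tilde E)'S(\tilde Y)H,
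\]
so \eqref{eq:dS} follows from Lemma~\ref{l:good}.

For \eqref{eq:dM}, put $\bar V=\tilde Y(I+E)$ and write
\begin{gather*}
M(V)-M(\tilde V)=(V-\tilde V)'\psi(V)/T+(I+\tilde E)'(P_1+P_2),\\
P_1=\tilde Y'(\psi(V)-\psi(\bar V))/T,\qquad P_2=\tilde Y'(\psi(\bar V)-\psi(\tilde V))/T .
\end{gather*}
We treat the three terms in turn.

First, $V-\tilde V=YH+\Delta(I+\tilde E)$ has Frobenius norm at most $C\sqrt Tn$. By the definition of $\kappa$, and then by \eqref{eq:g3} and \eqref{eq:g4},
\[
(V-\tilde V)'\psi(V)/T\simeq H'M(Y)+(I+\tilde E)'\Delta'\psi(Y)/T\simeq H'\Lambda+\Delta'\psi(Y)/T .
\]

Second, let $|u|=1$. By \eqref{eq:diff}, $u'P_1e_j$ is a sum of three terms
\[
\cQ(\tilde Yu,\ \Delta_j+\Delta E_j,\ x,\ z),\qquad x,z\in\{Y(e_j+E_j),\ \tilde Y(e_j+E_j)\}.
\]
Setting $E_j=0$ turns this sum into $u'P_0e_j$, with $P_0$ as in \eqref{eq:P0}. Remove $E_j$ from the last two arguments, one at a time. By \eqref{eq:cols}, and \eqref{eq:holder} with exponents $(4,2,4,\infty)$ and $(4,2,\infty,4)$, this costs at most $C\rho\sqrt{\ell/T}\,|\Delta_j+\Delta E_j|$. Then remove it from the second argument. With exponents $(4,2,8,8)$, this costs at most $CT^{-1/2}|\Delta E_j|$. Take the supremum over $u$, sum the squares over $j$, and use $\|\Delta E\|_F\le\rho\|\Delta\|_F$. This gives $P_1\simeq P_0$.

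Third, let $\tilde f(w)=\|\tilde Yw\|_4^4$. Then $4P_2e_j=\nabla\tilde f(e_j+E_j)-\nabla\tilde f(e_j+\tilde E_j)$. Since $\|\tilde f\|_*\le C$, Taylor's formula and \eqref{eq:g4} give
\[
|4P_2e_j-\nabla^2f_0(e_j)H_j|\le C(\rho+\eta)|H_j| .
\]
As $\eta\le\ell\rho$, we obtain $P_2\simeq\beta\odot H$.

Finally, $\|P_0\|_F+\|\beta\odot H\|_F\le Cn$, so the factor $(I+\tilde E)'$ can be dropped. Adding the three terms and using \eqref{eq:P0} proves \eqref{eq:dM}.
\end{proof}

We next construct a solution of the first-order conditions. Lemma~\ref{l:rem} gives a contraction in Frobenius norm, but only on an operator norm ball, which the map need not preserve. We therefore project onto the ball and then show that the projection is inactive.

\begin{lem}\label{l:fix}
There is a constant $R$ such that, for $\tau$ small enough, there is a $CT^{-1/2}$-Lipschitz map $E^*:\Omega_0\to\cK$ with $E^*(YJ)=JE^*(Y)J$ for all $J$, and
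\[
\cL(Y(I+E^*(Y)))=0
\]
on an invariant set $\Omega_1\subset\Omega_0$ of probability at least $1-C/T$.
\end{lem}

\begin{proof}
Let $\Theta(Y,E)=\cL(Y)+\cR(Y,E)=E+\cL(Y(I+E))$. By Lemma~\ref{l:rem} and \eqref{eq:scales}, $\kappa+\ell\rho\le CR\tau$. If $R\tau$ is small enough, Lemmas~\ref{l:good} and~\ref{l:rem} therefore give
\begin{equation}\label{eq:contr}
\|\Theta(Y,E)-\Theta(\tilde Y,\tilde E)\|_F\le\tfrac12\|E-\tilde E\|_F+CT^{-1/2}\|Y-\tilde Y\|_F .
\end{equation}
Let $\Pi$ be the Frobenius projection onto the closed convex set $\cK$. It is $1$-Lipschitz, so $E\mapsto\Pi\Theta(Y,E)$ has a unique fixed point $E^*(Y)\in\cK$. By \eqref{eq:contr}, both $E^*$ and $\Theta^*(Y)=\Theta(Y,E^*(Y))$ are $CT^{-1/2}$-Lipschitz on $\Omega_0$.

We have $\cL(VJ)=J\cL(V)J$, and hence $\Theta(YJ,JEJ)=J\Theta(Y,E)J$. Also $\Pi$ commutes with $E\mapsto JEJ$. By uniqueness, $E^*(YJ)=JE^*(Y)J$, and the same relation holds for $\Theta^*$.

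By Lemma~\ref{l:conc}(ii), the matrix $\E_{\Omega_0}\Theta^*$ is diagonal. Its entries are at most $C(\epsilon+\rho^2)$ in absolute value, by \eqref{eq:g1} and Lemma~\ref{l:rem}. Lemma~\ref{l:conc}(ii) now shows that
\[
\|\Theta^*(Y)\|\le C_1(\epsilon+\rho^2)
\]
on an invariant set $\Omega_1\subset\Omega_0$ of probability at least $1-C/T$, where $C_1\ge1$ does not depend on $R$.

Choose $R=2C_1$. Then take $\tau$ so small that \eqref{eq:contr} holds and $C_1\rho\le1/4$. On $\Omega_1$ we obtain $\Theta^*\in\cK$. Hence $E^*=\Pi\Theta^*=\Theta^*$, which is the required equation.
\end{proof}

From now on $R$ is fixed, so that $\rho\le C\epsilon$.

\begin{proof}[Proof of Theorem~\ref{t:cons}]
Let $Y\in\Omega_1$ and $V=Y(I+E^*(Y))$. Then $S(V)=I$, so $\hat S$ is invertible, and $M(V)$ is symmetric. We show that $V$ solves \eqref{eq:prob}.

Put $r(u)=\|Vu\|_4^4-f_0(u)$. By Lemmas~\ref{l:good} and~\ref{l:rem},
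\[
\|r\|_*\le C\tau,\qquad\|M(V)-\Lambda\|\le C(\rho+\kappa(Y,E^*))\le C\tau .
\]
Also $\nabla r(e_j)=4(M(V)-\Lambda)e_j$.

Let $U\in\mathcal O_p$. Multiplying $U$ on the right by a signed permutation does not change the criterion at $VU$. So we may assume that $I$ is a nearest element of $\mathcal G_p$ to $U$. Put $H=U-I$, so that $H+H'=-H'H$. Since $M(V)-\Lambda$ is symmetric,
\[
\langle M(V)-\Lambda,H\rangle=-\tfrac12\langle M(V)-\Lambda,H'H\rangle\le C\tau\|H\|_F^2 .
\]
Taylor's formula then gives
\[
\sum_j\{r(Ue_j)-r(e_j)\}\le4\langle M(V)-\Lambda,H\rangle+C\tau\sum_j|H_j|^2\le C\tau\|H\|_F^2 .
\]
Together with Lemma~\ref{l:pop}, this yields
\[
\sum_j\|VUe_j\|_4^4-\sum_j\|v_j\|_4^4\le-(\delta/4-C\tau)\|H\|_F^2 .
\]
For small $\tau$, the maximizers are therefore exactly the matrices $VG$, $G\in\mathcal G_p$. As $\|E^*\|\le1/4$, the signed basis vector nearest to $(I+E^*)e_j$ is $e_j$. Hence
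\begin{equation}\label{eq:ident}
(\hat G\hat WA)'=I+E^*(Y)\qquad\text{on }\Omega_1 ,
\end{equation}
which gives the error bound.

It remains to show that $\eta\to0$. If $K\to\infty$, this follows from \eqref{eq:scales}. Otherwise consider a subsequence on which $K$ is constant. There $s\to\infty$ and $\ell$ is bounded. By \eqref{eq:conc}, the entries of $\hat C_i$ have variance at most $C/s$, so $h_{jk}=K^{-1}\sum_i(c_{ij}-c_{ik})^2+O(1/s)$ uniformly. The $p$ points $(c_{ij})_{i\le K}$ of $[0,\sigma^2]^K$ are thus eventually separated by a fixed distance. So $p$ is bounded, and again $\eta\to0$.
\end{proof}

\section{Asymptotic normality}\label{app:clt}

The bound $\kappa\le C\tau$ does not tend to zero when $p^2\asymp sT$. A second use of concentration improves it at the point $E^*(Y)$.

\begin{lem}\label{l:kappa}
On an invariant set $\Omega_2\subset\Omega_1$ of probability at least $1-C/T$, we have $\kappa(Y,E^*(Y))\le C\eta$.
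\end{lem}

\begin{proof}
The map $V(Y)=Y(I+E^*(Y))$ is $C$-Lipschitz on $\Omega_0$, and $V(YJ)=V(Y)J$. Put $F(Y)=\psi(V(Y))-\psi(Y)$. By \eqref{eq:psilip} and \eqref{eq:cols}, $F$ is $C\ell$-Lipschitz on $\Omega_0$, and its columns have norm at most $C\ell\rho\sqrt T\le C\ell\sqrt d$. Also $F(YJ)=F(Y)J$. Lemma~\ref{l:conc}(iii) gives $\|F\|\le C\ell\sqrt d=C\eta\sqrt T$ with the required probability.
\end{proof}

For the leading term we use Chatterjee's second-order Poincar\'e inequality \cite[Theorem~2.2]{Ch}, in the following form. Let $\zeta$ be a finite vector of independent variables as in Condition~\ref{c:inn}. Let $g$ be a $C^2$ function such that $g(\zeta)$ has a finite fourth moment and variance $v^2>0$. Then the total variation distance between $g(\zeta)$ and the normal law with the same mean and variance is at most $2\sqrt5(k_0+k_1k_2)/v^2$, where
\[
k_0^2=\sum_n\E|\partial_ng(\zeta)|^4,\qquad k_1^4=\E|\nabla g(\zeta)|^4,\qquad k_2^4=\E\|\nabla^2g(\zeta)\|^4 .
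\]

\begin{lem}\label{l:lin}
Assume Conditions~\ref{c:lin}--\ref{c:sep} and $p\le T$. Let $\|B\|_F=1$ and $g=\sqrt T\langle B,L\rangle$. Then $\E g=0$ and $v_B\le C$. If $v_B>0$, then
\[
\sup_x|\PP(g\le v_Bx)-\Phi(x)|\le C\ell/(v_B^2\sqrt T).
\]
\end{lem}

\begin{proof}
The mean vanishes because $\E S(Y)=I$ and $\E M(Y)=\Lambda$. By \eqref{eq:Abound}, there are a matrix $a$ and a symmetric matrix $b$, with columns $a_j$ and $b_j$ and with $\|a\|_F+\|b\|_F\le C$, such that
\[
g(Y)=\sqrt T\sum_j\cQ(Ya_j,y_j,y_j,y_j)+T^{-1/2}\langle b,Y'Y\rangle+\text{constant}.
\]
Its second derivative in the directions $\Delta,\tilde\Delta\in\R^{T\times p}$ is
\begin{multline}\label{eq:hess}
\sqrt T\sum_j\big\{3\cQ(\Delta a_j,\tilde\Delta_j,y_j,y_j)+3\cQ(\tilde\Delta a_j,\Delta_j,y_j,y_j)\\
+6\cQ(\Delta_j,\tilde\Delta_j,Ya_j,y_j)\big\}+2T^{-1/2}\langle b,\Delta'\tilde\Delta\rangle .
\end{multline}
Suppose first that there are finitely many innovations, and regard $g$ as a function of them.

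Let $\mu=1+\max_j\|y_j\|_\infty+\max_j\|Ya_j\|_\infty$. By \eqref{eq:holder} with exponents $(2,2,\infty,\infty)$, the expression \eqref{eq:hess} is at most $CT^{-1/2}\mu^2\|\Delta\|_F\|\tilde\Delta\|_F$ in absolute value. By \eqref{eq:conc} and a union bound, $\E\mu^8\le C\ell^4$. Since $Y$ is a linear function of the innovations with norm at most $\sigma$, we obtain $k_2\le C\ell T^{-1/2}$.

For $\gamma\in\R^T$, let $F_{k,\gamma}(Y)$ be the derivative of $g$ in the direction $\Delta=\gamma e_k'$. It is odd in $Y$, so it has mean zero. By \eqref{eq:hess} and the first inequality in \eqref{eq:holder},
\begin{multline*}
|\nabla F_{k,\gamma}|^2\le\frac CT\sum_i|\gamma_{[i]}|^2\Big\{\sum_ja_{kj}^2m_i(y_j)^4+|a_k|^2m_i(y_k)^4\\
+m_i(Ya_k)^2m_i(y_k)^2+|b_k|^2\Big\}.
\end{multline*}
Put $\omega_k^2=\sum_ja_{kj}^2+|a_k|^2+|b_k|^2$, so that $\sum_k\omega_k^2\le C$. The expression in braces has $L^2$ norm at most $C\omega_k^2$. Minkowski's inequality and \eqref{eq:conc} give
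\[
\|F_{k,\gamma}\|_{L^4}\le CT^{-1/2}\omega_k|\gamma| .
\]
The derivative of $g$ with respect to $\zeta_{kn}$ is $F_{k,\gamma_{kn}}$, where $\gamma_{kn}$ is the $n$th column of $\Gamma_k$. We have $|\gamma_{kn}|\le\sigma$ and $\sum_n|\gamma_{kn}|^2\le\sigma^2T$. Hence
\[
k_0^2\le\frac C{T^2}\sum_{k,n}\omega_k^4|\gamma_{kn}|^4\le\frac CT,\qquad k_1^2\le\sum_{k,n}\|F_{k,\gamma_{kn}}\|_{L^4}^2\le C .
\]
The Poincar\'e inequality gives $v_B\le k_1\le C$, and Chatterjee's inequality gives the stated bound.

For infinite sequences, truncate the innovations and keep the polynomial $g$ fixed. The bounds on $k_0,k_1,k_2$ do not depend on the truncation, and the truncated versions of $g$ converge in $L^2$. The conclusions therefore pass to the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:clt}]
On $\Omega_2$ put $\cR^*(Y)=\cR(Y,E^*(Y))$. By Lemma~\ref{l:fix} and \eqref{eq:ident},
\[
\cR^*=E^*-\cL(Y)=(\hat G\hat WA-I-L)' .
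\]
By Lemmas~\ref{l:rem}, \ref{l:fix} and~\ref{l:kappa}, $\cR^*$ is $C\eta T^{-1/2}$-Lipschitz on $\Omega_2$. Moreover, $\cR^*(YJ)=J\cR^*(Y)J$. Define
\[
D=I+\E_{\Omega_2}\cR^* .
\]
This matrix is diagonal by Lemma~\ref{l:conc}(ii), and $\|D-I\|\le C\epsilon^2$ by Lemma~\ref{l:rem}. Lemma~\ref{l:conc}(i), applied to $\sqrt T\langle B',\cR^*\rangle$, proves (i).

For (ii), take $t^2=\log(e+1/\eta)$ in (i) and use Lemma~\ref{l:lin}. Since $\Phi$ is Lipschitz, the supremum in (ii) is at most
\[
\frac{C\ell}{v_B^2\sqrt T}+\frac{C\eta t}{v_B}+2\eta+\frac CT .
\]
The result follows from $v_B\le C$ and $1/T\le\ell/\sqrt T\le\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The matrices $\Sigma_T$ are bounded because $v_B\le C$. It suffices to consider subsequences along which they converge, and to apply the Cram\'er--Wold device. A linear combination with positive limiting variance converges to the right normal law by Theorem~\ref{t:clt}(ii), since $\eta\to0$. One with limiting variance zero tends to zero in probability, by Theorem~\ref{t:clt}(i) and Chebyshev's inequality. For fixed $p$ we have $\sqrt T\|D-I\|\to0$, which gives \eqref{eq:fixedclt}.
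\end{proof}

\section{Inconsistency above the critical dimension}\label{app:lower}

A direction aligned with a single observation can dominate a fourth-moment criterion; compare \cite{AY}. The following deterministic lemma produces a whole basis of such directions by pivoted Gram--Schmidt orthogonalization.

\begin{lem}\label{l:greedy}
If $S(V)=I$, there is $U\in\mathcal O_p$ with $\sum_j\|VUe_j\|_4^4\ge p^3/(3sT)$.
\end{lem}

\begin{proof}
Let $x_1',\ldots,x_T'$ be the rows of $V$. Suppose that $p-m$ orthonormal vectors have been chosen, and let $P$ be the projection onto their orthogonal complement. Since $\sum_t|Px_t|^2=Tm$, there is $t$ with $|Px_t|^2\ge m$. Choose $u=Px_t/|Px_t|$ as the next vector. Then $(Vu)_t^2\ge m$, so $\|Vu\|_4^4\ge m^2/(sT)$. Summing over $m=p,\ldots,1$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
If $p>T$, then $\hat S$ is singular. So let $p\le T$, and put $\theta=p^2/(sT)\ge1$. Then $p\ge\log T$, so $d\le2p$ and $\tau^4\le4\theta$. Suppose that \eqref{eq:g1} and \eqref{eq:g2} hold and that the estimate exists. Then $\|f\|_*\le C\theta$.

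Let $G\in\mathcal G_p$, and let $w_j'$ be the rows of $G\hat WA$, so that $\|Yw_j\|_2=1$. We claim that $f(w_j)\le C\theta$. If $\|\hat S-I\|\le1/2$, then $|w_j|^2\le2$ and the claim is clear. Otherwise \eqref{eq:g1} forces $p\ge cT$, and $f(w_j)\le|Yw_j|^4/(sT)=T^2/(sT)\le C\theta$.

Write $w_j=w_{jj}e_j+o_j$ with $o_j\perp e_j$. If $|o_j|\le1$, then
\[
|w_{jj}|/2\le\|Yw_j\|_2+\|Yo_j\|_2\le C,
\]
and the triangle inequality for $\|\cdot\|_4$ gives
\[
f(w_j)\le C+C\theta|o_j|^2 .
\]
If $|o_j|>1$, the same inequality follows from the claim. As the estimate solves \eqref{eq:prob}, Lemma~\ref{l:greedy} yields
\[
p\theta/3\le\sum_jf(w_j)\le Cp+C\theta\sum_j|o_j|^2 .
\]
For $\theta\ge C_0$ with $C_0$ large enough, this gives $\sum_j|o_j|^2\ge cp$.
\end{proof}

\section{Extension to heavy-tailed sources in fixed dimension}\label{app:fixed}

\begin{proof}[Proof of Theorem~\ref{t:fixed}]
Constants may now depend on $p$, $s$ and the bounds in the assumptions. The algebraic identities of Appendix~\ref{app:setting} use only the independence and the zero means of the $y_k$, so they remain valid.

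Let $x_i$ be a function of $Y_{[i]}$ for each $i$. Davydov's inequality \cite{Da} bounds $|\mathrm{Cov}(x_i,x_j)|$ by $C\,a_{|i-j|}^{1-2/b}\|x_i\|_{L^b}\|x_j\|_{L^b}$, where $b>2$ and $a_n$ are the mixing coefficients. Hence, for any index set $\mathcal I$,
\begin{equation}\label{eq:dav}
\Var\Big(\sum_{i\in\mathcal I}x_i\Big)\le C_b\,\#\mathcal I\,\max_i\|x_i\|_{L^b}^2 .
\end{equation}
The entries of $\hat S$ and the coefficients of $f$ are averages of such variables with bounded moments of order $q/4>2$. Thus
\[
z:=\|\hat S-I\|+\|f-f_0\|_*=O_P(K^{-1/2}).
\]
For small $z$, the feasible points of \eqref{eq:prob} are $Y\hat S^{-1/2}U$, $U\in\mathcal O_p$. The criterion equals $\sum_j(f_0+r)(Ue_j)$, where the quartic form $r$ satisfies $\|r\|_*\le Cz$.

For (ii), consider a pair with $h_{jk}\le-c$. By the equality in Lemma~\ref{l:pop}, a rotation by $\pi/4$ in the $(j,k)$ plane raises $\sum_lf_0(Ue_l)$ by $|h_{jk}|/2$ above its common value on $\mathcal G_p$. This function is uniformly Lipschitz and $z\to0$ in probability. So, with probability tending to one, no maximizer lies in a fixed small neighborhood of $\mathcal G_p$. Since $\hat S\to I$ in probability, (ii) follows.

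For (i), take a maximizer $U$ whose nearest signed permutation is $I$. Lemma~\ref{l:pop} gives $c\|U-I\|_F^2\le Cz\|U-I\|_F$. Hence $E=(\hat G\hat WA)'-I=O(z)$. Put $V=Y(I+E)$. The $j$th column of $M(V)$ is $(I+E)'\nabla f(e_j+E_j)/4$, so
\[
S(V)=S(Y)+E+E'+O(z^2),\qquad M(V)=M(Y)+E'\Lambda+\beta\odot E+O(z^2).
\]
The first-order conditions and \eqref{eq:inverse} give $0=\cL(V)=\cL(Y)-E+O(z^2)$. Therefore $\hat G\hat WA-I=L+O_P(1/K)$.

Each linear functional of $\sqrt TL$ has the form $K^{-1/2}\sum_ix_i$, with centered $x_i$ as above. Its variance is bounded by \eqref{eq:dav}, and its asymptotic normality follows by Bernstein's blocking method, as follows. By \eqref{eq:dav} with $2<b<q/4$, truncating the $x_i$ at a large fixed level and recentering changes the sum arbitrarily little in $L^2$, uniformly in $K$. So we may take the $x_i$ bounded. Form groups of $\lfloor K^{1/4}\rfloor$ consecutive indices, separated by gaps of length $\lfloor K^{1/8}\rfloor$. The gaps are negligible by \eqref{eq:dav}. By exponential mixing, replacing the group sums by independent copies changes the characteristic function and the variance by $o(1)$. Each normalized group sum is $O(K^{-1/4})$, so Lindeberg's theorem applies along any subsequence on which the variance converges. The Cram\'er--Wold device gives \eqref{eq:fixedclt}.
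\end{proof}

\end{document}
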